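# Lévy statistics of pairwise correlations in sparse Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations in a noisy Boolean network are generated by common ancestors, and simulations have suggested that the two shortest such motifs account for their statistics. We determine the distribution of equal-time correlations in the exact non-equilibrium stationary state of a sparse directed random network with $N$ nodes. We assume finitely many update rules (hence bounded in-degree) and out-degrees with a finite moment of order above two. We also assume that the cavity recursion forgets its boundary values exponentially fast, and that its linear response is branching, summable and non-lattice. There is then an exponent $\kappa\in(0,1)$, fixed by the cavity solution, such that the covariances multiplied by $N^{1/\kappa}$ have a limiting histogram. The limit is a scale mixture of $\kappa$-stable laws. As $\epsilon\to0$ with $\epsilon\ge N^{-1/\kappa+\delta}$, the number of pairs whose covariance exceeds $\epsilon$ in modulus is asymptotic to $c_*N\epsilon^{-\kappa}$, with $c_*$ explicit. Motifs of bounded depth approximate the total absolute covariance, but the covariance of a typical pair comes from ancestors at distance of order $\log N$. The assumptions hold at every positive temperature for the linear threshold model with in-degree two, zero threshold and couplings of both signs.

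## 1. Introduction

Networks of binary units with noisy update rules are standard models of gene regulation and neural activity [1, 2]. When the interactions are directed, detailed balance generally fails and there is no formula for the stationary distribution. On sparse graphs, the dynamic cavity method nevertheless predicts the activation probability of each node [3, 4]. It has been made practical for broad degree distributions and extended to multi-node interactions [5, 6, 7].

Much less is known about pairwise correlations, although they are the usual input to network inference. A linearised theory for binary units was developed in [8], and expansions in paths and motifs for linear or linearised dynamics in [9, 10]. The mean and variance of the covariances across pairs were studied in [11], again for linearised dynamics.

The closest work is that of Torrisi, Kühn and Annibale [6], who considered the whole histogram of correlations in a sparse threshold network. They computed the contributions of common ancestors at distances one and two, and found good agreement with simulations of 5000 nodes. They suggested that these two motifs describe the entire statistics of the observed correlations.

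Here we find the limiting histogram, for networks of bounded in-degree that satisfy assumptions (A1)–(A3) below. We work with the stationary state of the finite nonlinear system, so the long-time limit is taken first. The conclusion of [6] is correct for the largest correlations: the total contribution of motifs deeper than $h$ decays geometrically in $h$. Below these correlations lies a power law. At its lower end lies the bulk of the histogram, a mixture of stable laws at the scale $N^{-1/\kappa}$. This scale is polynomially smaller than $1/N$, so the mean and variance say nothing about a typical pair.

The difficulty is the precision required. The relevant ancestors are so distant that the neighbourhoods containing them need not be trees, and an error of order $1/N$ would hide the answer. We expand the stationary moments only until a loop is first detected, and estimate the remainder by its fractional moment of order $\kappa$.

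Several ideas are borrowed. The use of fractional moments follows localisation theory [12]. Power laws and stable mixtures are classical for linear stochastic recursions [13, 14]. A Poisson process of collisions between two branching explorations, with random intensity, appears in first-passage percolation [15]. In equilibrium, the difference between typical and average correlations on random lattices was studied in [16].

Sec. 2 defines the model and Sec. 3 states the results. Sec. 4 derives the motif expansion, Sec. 5 the power law and Sec. 6 the stable limit. Sec. 7 discusses what remains open. Two appendices construct the random scale factor and verify the assumptions for threshold and Ising models.

## 2. Dynamic cavity equation and correlation motifs

**The network.** A *rule* with $k$ input slots is a function $f:\{0,1\}^k\to(0,1)$. Each node $i=1,\dots,N$ independently receives a rule $f_i$ from a fixed distribution on a finite set of rules. Let $K$ be the largest number of slots.

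Each slot is attached, independently, to node $x$ with probability $q_x$. We write $\partial_i$ for the list of nodes attached to the slots of $i$. The mean out-degree of $x$ is proportional to $Nq_x$. We assume that, for some $\zeta>0$,

$$N\sum_xq_x^2\to\sigma,\qquad \sup_N\frac1N\sum_x(Nq_x)^{2+\zeta}<\infty. \tag{1}$$

The uniform choice has $\sigma=1$. Fat-tailed out-degrees with the tail exponent $2.81$ of [6] are also allowed.

All nodes are updated in parallel. Given $\boldsymbol n(t)$, the states $n_i(t+1)$ are independent and equal $1$ with probability $f_i(\boldsymbol n_{\partial_i}(t))$. This Markov chain has a unique stationary distribution. We denote its averages by $\langle\cdot\rangle$ and put

$$C_{ij}=\langle n_in_j\rangle-\langle n_i\rangle\langle n_j\rangle .$$

Averages over the network are denoted by $\mathbb E$.

**The cavity equation.** Let $F$ be the multi-affine extension of $f$ to $[0,1]^k$, that is, its mean under independent inputs. The stationary cavity equation is

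$$P_i=F_i(\boldsymbol P_{\partial_i}). \tag{2}$$

It has a solution by Brouwer's theorem, and we fix any one. The *slope* of slot $\alpha$ of node $i$ is $\partial_\alpha F_i(\boldsymbol P_{\partial_i})$. Since there are finitely many rules, $|\partial_\alpha F|\le\lambda$ throughout the cube, for some $\lambda<1$.

A *motif* of depth $t\ge1$ for $(i,j)$ is a pair of paths of $t$ slots, leading backwards from $i$ and from $j$ to the same node $z$, with no other repetition of nodes. Its value is $P_z(1-P_z)$ times the product of its $2t$ slopes. Let $C^{(h)}_{ij}$ be the sum of the values of the motifs of depth at most $h$. The motifs considered in [6] have depths one and two.

**The ideal tree.** Give a root a random rule and one child per slot, and continue independently. Place arbitrary values from $[0,1]$ at depth $\ell$ and apply (2) up to the root. Let $\mathrm{osc}_\ell$ be the difference between the largest and smallest possible results, and let $\Delta_\ell=\mathbb E\,\mathrm{osc}_\ell$.

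**(A1)** $\Delta_\ell=O(e^{-c\ell})$ for some $c>0$.

Every vertex $u$ then has a well-defined value $P_u$, which is a function of the rules in its subtree. Write $P$ for the root value, $v=P(1-P)$, and $a_\alpha$ for the slopes at the root. Define

$$\phi(s)=\mathbb E\sum_{\alpha:\,a_\alpha\ne0}|a_\alpha|^s .$$

**(A2)** $\phi(1)<1<\phi(0)$.

**(A3)** There is no $b>0$ such that, almost surely, $\log|a_\alpha|\in b\mathbb Z$ for all non-zero slopes.

Conditions (1), (A1) and (A2) are assumed from now on.

## 3. Statistics of pairwise correlations

Define $\kappa\in(0,1)$, $\mu$ and $c_*$ by

$$\phi(\kappa)=1,\qquad \mu=-\phi'(\kappa),\qquad c_*=\frac{\sigma\,\mathbb E[v^\kappa]}{2\kappa\mu}. \tag{3}$$

Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu(|x|>y)=c_*y^{-\kappa}$. We take it to be symmetric if slopes of both signs occur, and supported on $(0,\infty)$ otherwise. Let $Z$ be the $\kappa$-stable variable with

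$$\mathbb Ee^{\mathrm i\omega Z}=\exp\int(e^{\mathrm i\omega x}-1)\,\nu(dx).$$

In the ideal tree, let $w_u$ be the product of the slopes from the root to $u$. Appendix A shows that

$$W=\lim_{t\to\infty}\sum_{|u|=t}|w_u|^\kappa$$

exists in $L^2$ and has mean one.

**Theorem 1 (short motifs).** For every fixed $h\ge0$,

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{i\ne j}\big|C_{ij}-C^{(h)}_{ij}\big|\le\sigma\,\mathbb E[v]\,\frac{\phi(1)^{2h+2}}{1-\phi(1)^2}.$$

**Theorem 2 (power law).** Assume also (A3). Fix $\delta>0$ and let $\epsilon=\epsilon_N\to0$ with $\epsilon\ge N^{-1/\kappa+\delta}$. For every interval $B$ at positive distance from zero, bounded or not,

$$\frac{\#\{(i,j):i\ne j,\ C_{ij}\in\epsilon B\}}{N\epsilon^{-\kappa}}\longrightarrow\nu(B)\quad\text{in probability.}$$

**Theorem 3 (stable limit).** Assume also (A3). The empirical distribution, over pairs $i\ne j$, of $(\langle n_i\rangle,\langle n_j\rangle,N^{1/\kappa}C_{ij})$ converges weakly in probability to the law of

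$$\big(P,\ P',\ (WW')^{1/\kappa}Z\big).$$

Here $(P,W)$ and $(P',W')$ come from independent ideal trees, and $Z$ is independent of both. In particular, the Pearson coefficients multiplied by $N^{1/\kappa}$ have the limiting law of $(WW')^{1/\kappa}Z/\sqrt{vv'}$.

The expected number of motifs of depth at most $h$ is $O(N)$. Any fixed family of motifs therefore accounts for a vanishing fraction of the pairs with $|C_{ij}|>\epsilon$ in Theorem 2.

**Threshold and Ising models.** Let the in-degree have law $(p_k)_{1\le k\le K}$ with mean $\bar k>1$. Let the couplings be independent, equal to $J>0$ with probability $\eta$ and to $-J$ otherwise. Let $0<\beta<\infty$.

**Proposition 4.**

(a) For the linear threshold model, take $f(\boldsymbol n)=\Phi(\sum_\alpha J_\alpha n_\alpha-\vartheta)$, with $\Phi(x)=\frac12(1+\tanh\frac{\beta x}2)$ and $0<\eta<1$. Then (A1)–(A3) hold if $\bar k\tanh(\beta J/4)<1$. When $\vartheta=0$ they hold if $\bar k\tanh(\beta J/2)<2$, and hence at every positive temperature if $\bar k\le2$.

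(b) For the zero-field Ising model, take $f(\boldsymbol n)=\frac12[1+\tanh(\beta\sum_\alpha J_\alpha(2n_\alpha-1))]$. Put $c_k=\mathbb E\tanh(\beta J(1+S_{k-1}))$, where $S_{k-1}$ is a sum of $k-1$ independent fair signs. Then (A1) and (A2) hold whenever $\sum_kkp_kc_k<1$, and $\phi(s)=\sum_kkp_kc_k^s$. Condition (A3) holds if two of the numbers $\log c_k$ with $p_k>0$ have irrational ratio.

In both cases $W>0$ almost surely.

Part (a) includes the in-degree and threshold used for the correlation histograms in [6]. The range in (b) is the whole range in which the paramagnetic solution of the directed ferromagnet is linearly stable. In these models the limit in Theorem 3 has no atom at zero, so $N^{-1/\kappa}$ is the exact order of a typical covariance.

## 4. Derivation of the motif expansion

Unless stated otherwise, $(i,j)$ is now a uniformly random pair of distinct nodes, and $\mathbb E$ includes this choice.

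**Scales.** Put

$$\ell=\lceil(\log\log N)^2\rceil,\qquad \tau=\lceil\log^2N\rceil,\qquad Q=e^{\sqrt{\log N}}.$$

Call a node *heavy* if $Nq_x>Q$ and *light* otherwise. By (1), the fraction of heavy nodes, $\sum_{\rm heavy}q_x$ and $N\sum_{\rm heavy}q_x^2$ are all $O(Q^{-\zeta})$. Also $\max_xq_x=O(N^{-1/2})$.

We have $\tau K^\ell=N^{o(1)}$. Both $\tau K^\ell Q^{-\zeta}$ and $\Delta_\ell$ are smaller than every power of $1/\log N$.

**Exploration.** Following slots backwards from a node unfolds the network into a tree whose vertices are labelled by nodes. To *open* a node is to reveal its rule and its inputs. A newly revealed input is a *repeat* if that node has already been seen. The starting nodes count as seen.

When exploring a tree, we do not descend below a repeat. The exploration can then be coupled with ideal trees whose non-root vertices carry independent labels of law $q$, so that the two agree on all vertices reached. The ideal labels are independent of the ideal rules.

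**Local slopes.** A *step* is a vertex together with one chosen slot. Its *side trees* are the trees of depth $\ell$ rooted at its other children. Because $F$ is multi-affine, the slope of a step depends only on the rule and on these other children. In the ideal tree, different steps of a path therefore have independent slopes, and expected sums over paths factorise.

Evaluate each side tree with boundary values $1/2$, and let $\tilde a$ be the resulting slope. Let $e$ be twice the sum of $\mathrm{osc}_\ell$ over the side trees. Second derivatives of $F$ are at most $2$ in modulus, so the true slope satisfies $|a-\tilde a|\le e$. This holds both in the ideal tree and in the network.

Both $|a|$ and $|\tilde a|$ are bounded by $\bar a=\min(\lambda,|\tilde a|+e)$. In the ideal tree $\bar a\le|a|+2e$, so

$$\bar\phi(s):=\mathbb E\sum_\alpha\bar a_\alpha^{\,s}\le\phi(s)+O(\Delta_\ell^s),\qquad s\in\{\kappa,1\}. \tag{4}$$

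In particular, $\bar\phi(s)^t$ is bounded for $t=O(\tau)$.

Define $\tilde w_u$ using the slopes $\tilde a$, and $\tilde v$ using a tree of depth $\ell$ with boundary values $1/2$. Take $u$, $u'$ and $v$ from three independent ideal trees. Replacing the factors one at a time, and using $|x+y|^s\le|x|^s+|y|^s$, gives

$$\sum_{t\le\tau}\mathbb E\sum_{|u|=|u'|=t}\big|w_uw_{u'}v-\tilde w_u\tilde w_{u'}\tilde v\big|^s=O(\tau^2\Delta_\ell^s)=o(1). \tag{5}$$

### 4.1 Decorrelation of unopened nodes

For a list $S$ of nodes, possibly with repetitions, put

$$m(S)=\Big\langle\prod_{x\in S}(n_x-P_x)\Big\rangle .$$

**Lemma 5.** There is $c_0>0$ with the following property for every fixed $R$. Suppose an exploration has seen $N^{o(1)}$ nodes. Let $S$ be a list of at most $R$ seen nodes, of which $p\ge1$ are unopened and occur only once in the list. Then

$$\mathbb E\big[\,|m(S)|\ \big|\ \text{exploration}\big]=O_R(N^{-c_0p}).$$

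*Proof.* Let $L=\lfloor\log N/(20\log K)\rfloor$. Explore the trees of depth $L$ of the $p$ nodes in turn. Then open all remaining nodes at backward distance less than $L$ from $S$.

This reveals $O_R(N^{1/20})$ inputs. Each is a repeat with conditional probability $O_R(N^{1/20-1/2})$. The probability of at least $p/4$ repeats is therefore $O_R(N^{-p/10})$.

Call one of the $p$ trees *intact* if no repeat occurs in it or lands in it. Each repeat spoils at most two trees. Outside the event just bounded, at least $p/2$ trees are intact.

Let $x$ be the root of an intact tree. A path from another member of $S$ can enter this tree only through $x$, and only after at least one step. After $h\le L$ steps such a path cannot be at depth $h$ in the tree. Hence the random updates at times $-L+1,\dots,0$ that determine $n_x(0)$ are used by no other member of $S$.

Given $\boldsymbol n(-L)$, the variable $n_x(0)$ is thus independent of the others. Its conditional mean is the output of the cavity recursion with boundary values $\boldsymbol n(-L)$, so it lies within $\mathrm{osc}_L$ of $P_x$. It follows that $|m(S)|$ is at most the product of $\mathrm{osc}_L$ over the intact trees.

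Intact trees coincide with independent ideal trees. Summing over subsets of size $\lceil p/2\rceil$ bounds the remaining expectation by $2^p\Delta_L^{p/2}$. Now apply (A1). ∎

### 4.2 Expansion up to the first loop

The *support* of a motif consists of its two paths, their side trees, and the tree of depth $\ell$ rooted at its end $z$. A motif is *clean* if its depth is at most $\tau$ and the labels in its support are light and distinct, except that the two paths end at the same node.

We regard a clean motif $D$ as specified together with the rules and labels of its support. Its presence is then an event that depends only on the nodes it opens. Put

$$X_D=\tilde w\,\tilde w'\,\tilde v,\qquad M_{ij}=\sum_DX_D,$$

where the sum runs over the clean motifs present for $(i,j)$.

Define a measure on $\mathbb R\setminus\{0\}$ by

$$\tilde\Gamma_{t'}(B)=\sum_{t=1}^{t'}\mathbb E\,\#\{(u,u'):|u|=|u'|=t,\ \tilde w_u\tilde w_{u'}\tilde v\in B\}.$$

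Given the ideal rules and two paths, their ends have the same label with probability $\sum_xq_x^2$. Given this, a heavy label or a further repeat in the support has probability smaller than every power of $1/\log N$. Hence, uniformly in $g\ge0$ with $g(0)=0$,

$$\mathbb E\sum_Dg(X_D)=(1+o(1))\frac\sigma N\int g\,d\tilde\Gamma_\tau. \tag{6}$$

The same statement holds for each depth separately.

**Proposition 6.** For $s\in\{\kappa,1\}$, we have $\mathbb E|C_{ij}-M_{ij}|^s=o(1/N)$.

*Proof.* Distinct nodes are updated independently. For a list $S$ of distinct nodes, stationarity and the finite Taylor expansion of $F_x$ around the solution of (2) give

$$m(S)=\sum_{(U_x)_{x\in S}}\Big[\prod_{x\in S}\partial_{U_x}F_x(\boldsymbol P_{\partial_x})\Big]\,m(S'). \tag{7}$$

Here each $U_x$ is a non-empty set of slots of $x$, and $S'$ lists the nodes attached to the chosen slots. Each derivative is at most $2^K$ in modulus.

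Iterate (7) from $S=(i,j)$. A term is indexed by a *history* $H=(H_0,\dots,H_t)$, where $H_h$ is a set of vertices at depth $h$ in the two unfolded trees. The sizes $|H_h|$ do not decrease. The *hull* of $H$ consists of $H$ and the trees of depth $\ell$ rooted at all unchosen children of $H_0,\dots,H_{t-1}$.

Fix an integer $r\ge\max(3,4/(c_0\kappa))$. Stop expanding a history as soon as one of the following occurs:

1. Its hull contains a repeat.
2. Its hull has no repeat and $|H_t|\ge r$.
3. Neither of these holds and $t=\tau$.

Every use of (7) involves distinct nodes, so this is an exact finite expansion of $m(i,j)$.

*Total weight.* Give a history the weight $\Omega(H)$ obtained by multiplying $\bar a$ over vertices with one chosen slot and $2^K$ over vertices with several. A history with $|H_t|<r$ has fewer than $r$ vertices of the second kind. There are $\tau^{O(1)}$ ways to choose its branching pattern and the lengths of its unbranched segments. In the ideal trees, each unbranched step contributes a factor $\bar\phi(s)$ to the expected sum. By (4),

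$$\mathbb E\sum_{H:\ t\le\tau,\ |H_t|<r}\Omega(H)^s\le(\log N)^{O(1)}. \tag{8}$$

For a stopped history we apply (8) to the history without its last generation, whose hull has no repeat. The last generation has boundedly many choices and bounded coefficients.

*Types 2 and 3.* For type 2, Lemma 5 and Jensen's inequality bound the $s$th moment of the contribution by $(\log N)^{O(1)}N^{-c_0rs}=o(1/N)$.

For type 3, the expected absolute contribution is at most $(\log N)^{O(1)}\bar\phi(1)^{\tau-r}$. By (A2) this is smaller than every power of $1/N$. By Jensen's inequality, so is its $s$th moment.

*Type 1.* Given the ideal rules, the hull contains a repeat with probability at most $N^{o(1)}(\sum_xq_x^2+1/N)=N^{-1+o(1)}$. After the first repeat, a second has conditional probability at most $N^{-1/2+o(1)}$. Since $|m|\le1$, histories with two or more repeats contribute at most $N^{-3/2+o(1)}$.

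Suppose there is exactly one repeat. Then $H_t$ contains an unopened node that occurs in it only once, unless $H_t$ consists of exactly two vertices with the same label. Outside this exception, Lemma 5 and (8) bound the contribution by $N^{-1-c_0s+o(1)}$.

In the exceptional case the history has never branched, so it is a motif. Its end $z$ is unopened, and

$$m(z,z)=P_z(1-P_z)+(1-2P_z)\,m(z).$$

The second term is again bounded by Lemma 5. The first gives the value of the motif.

It remains to compare these values with $M_{ij}$. Those of these motifs that are not clean contribute $o(1/N)$, by (8) and the estimate preceding (6). For clean motifs, the proof of (5) applies with an additional factor $\sum_xq_x^2$. Thus

$$\mathbb E|m(i,j)-M_{ij}|^s=o(1/N).$$

Finally, $C_{ij}=m(i,j)-m(i)m(j)$. Expand both factors of $m(i)m(j)$ simultaneously, with the same histories and stopping rule. The terminal quantity is now a product of two moments, one for the descendants of each root.

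For type 2, one factor contains at least $r/2$ nodes, which suffices by the choice of $r$. In the exceptional case of type 1, the terminal quantity is $m(z)^2$, to which Lemma 5 applies. All other estimates are unchanged. Hence $\mathbb E|m(i)m(j)|^s=o(1/N)$. ∎

*Proof of Theorem 1.* Apply Proposition 6 with $s=1$. The expected absolute sum over clean motifs deeper than $h$ is at most

$$\Big(\sum_xq_x^2\Big)\,\mathbb E[\tilde v]\sum_{t>h}\bar\phi(1)^{2t}.$$

The expected number of motifs of depth at most $h$ for $(i,j)$ is $O(1/N)$. Those that are not clean have expected number $o(1/N)$ and bounded values. For the clean ones, (5) allows $X_D$ to be replaced by the true value. Multiply by $N-1$ and use (4). ∎

## 5. Power-law distribution of correlations

From here on we also assume (A3).

### 5.1 The mean number of motifs

**Lemma 7.** Let $\tau/2\le t'\le\tau$. Then $\tilde\Gamma_{t'}(|x|>\epsilon)=O(\epsilon^{-\kappa})$ uniformly in $\epsilon>0$ and in large $N$. If $N\to\infty$ and $\epsilon\to0$ with $\epsilon\ge N^{-1/\kappa}$, then

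$$\sigma\epsilon^\kappa\,\tilde\Gamma_{t'}(\epsilon B)\to\nu(B)$$

for every interval $B$ at positive distance from zero.

*Proof.* Define $\Gamma$ like $\tilde\Gamma_{t'}$, but with the exact ideal values and all depths $t\ge1$. Let $A$ have the law given by $\mathbb Eg(A)=\mathbb E\sum_\alpha|a_\alpha|^\kappa g(a_\alpha)$. Let $Y_t$ be a product of $2t$ independent copies of $A$. Independence of the steps gives

$$\Gamma(B)=\sum_{t\ge1}\mathbb E\big[|Y_t|^{-\kappa};\ Y_tv\in B\big].$$

We use the following case of the key renewal theorem [17]. If $R_t$ is a random walk with positive non-arithmetic steps of finite mean $\bar r$, then

$$e^{-\kappa y}\sum_t\mathbb E[e^{\kappa R_t};R_t<y]\to\frac1{\kappa\bar r}\qquad(y\to\infty).$$

The walk $R_t=-\log|Y_t|$ has mean step $2\mu$. It is non-arithmetic by (A3): if a sum of two independent copies of a variable lies in $b\mathbb Z$, the variable lies in $(b/2)\mathbb Z$. Since $v$ is bounded away from zero,

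$$\sigma\epsilon^\kappa\,\Gamma(|x|>\epsilon)\to c_*.$$

This also gives the uniform upper bound for $\Gamma$.

If $A$ has only one sign, then $Y_t>0$. Otherwise the sign of $Y_t$ is a symmetric irreducible two-state chain, whose returns to $+$ have mean gap two. By Wald's identity, the walk observed at these returns has mean step $4\mu$.

That walk is also non-arithmetic. A return can consist of one positive step or of two negative steps, so if its increments lay in $b\mathbb Z$, all the original steps would lie in $(b/2)\mathbb Z$. Positive values therefore carry half the limiting mass. This proves the assertions for $\Gamma$.

By (5), the expected number of terms of depth at most $\tau$ that change by more than $\xi\epsilon$ under the replacement $w,v\to\tilde w,\tilde v$ is $o(1)(\xi\epsilon)^{-\kappa}$. Terms deeper than $t'$ have modulus at most $\lambda^\tau=o(N^{-1/\kappa})$. Taking $\xi=1/2$ gives the upper bound, and letting $\xi\to0$ gives the limit. ∎

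Integrating the upper bound and using (6) and $\kappa<1$ gives

$$\mathbb E\sum_{D:\,|X_D|\le y}|X_D|=O(N^{-1}y^{1-\kappa}). \tag{9}$$

### 5.2 Overlapping motifs

Condition on the presence of a clean motif $D$ for $(i,j)$, and let $V$ be the set of nodes in its support. The *mass* of a family of clean motifs $D'\ne D$ is the conditional expectation of $\sum|X_{D'}|^\kappa$ over those present.

**Lemma 8.** The following bounds hold uniformly in $D$.

(a) The motifs for the same pair $(i,j)$ have mass at most $N^{-1+o(1)}$.

(b) The motifs whose support meets $V$, for all pairs together, have mass at most $N^{o(1)}$.

(c) Consider the motifs for $(i,j)$ that are deeper than $d$ and whose support has a vertex of depth at least $d$ labelled by a node of $V$. They have mass at most $N^{-1+o(1)}(\lambda^{\kappa d}+N^{-1})$.

*Proof.* The revealed slots of $D$ form a tree on $V$, and $|V|=N^{o(1)}$. Call the nodes opened by $D$ *old*.

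Explore a candidate $D'$ with roots $(i',j')$, taking first one path, then the other, and then the tree at their end if that node is not old. Discard the candidate as soon as it is seen not to be clean. All seen nodes are then light, so each new input is a repeat with conditional probability at most $N^{-1+o(1)}$.

While a path runs through old nodes, it follows the tree $V$. Such a stretch has at most $|V|$ possible continuations from its starting node. We bound each of its slopes by $\lambda$ and do not explore its side trees. A stretch can begin only at a root or immediately after a repeat.

At any other step, the current node is unopened, because $D'$ is clean. We open it and explore the side trees. If no repeat occurs, the expected sum over slots of $|\tilde a|^\kappa$ is at most $\bar\phi(\kappa)$. If a repeat occurs, we bound the slope by one.

Fix $\xi>0$ and attach an extra factor $N^{1-\xi}$ to each repeat. A step reveals $N^{o(1)}$ inputs. Including the choice of any stretch that follows it, its expected total factor is at most

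$$\bar\phi(\kappa)+K\sum_{b\ge1}\big(N^{-1+o(1)}N^{1-\xi}\big)^b=1+o(1/\tau).$$

There are at most $2\tau$ steps, and the tree at the end is treated in the same way. The expected total is therefore $N^{o(1)}$. Since $\xi$ is arbitrary, for each fixed $b$ and fixed roots,

$$\text{motifs found with at least }b\text{ repeats have mass at most }N^{-b+o(1)}. \tag{10}$$

An input that is not a repeat adds a new leaf to the revealed graph. Only repeats can join components or close cycles.

For (a), suppose there is no repeat. The revealed graph is then still a tree, and its only route from $i$ to $j$ is that of $D$. Hence $D'\ne D$ requires a repeat.

For (b), there are $N^{o(1)}$ pairs of roots inside $V$. There are $N^{1+o(1)}$ pairs with exactly one root in $V$, and each requires a repeat. If neither root is in $V$, meeting $V$ joins three components and requires two repeats. Now sum (10).

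For (c), motifs with at least two repeats give the term $N^{-2+o(1)}$. Suppose there is exactly one repeat.

- If the end of $D'$ lies in $V$, one of its paths stays in $V$ throughout, because returning to $V$ requires a repeat.
- If the end lies outside $V$, the only repeat is the meeting of the two paths. The support then meets $V$ only along the initial stretches or in side trees attached to them.

In either case an initial stretch has at least $d-\ell-1$ steps. Retaining its weight in (10) gives the additional factor $\lambda^{\kappa(d-\ell-1)}=N^{o(1)}\lambda^{\kappa d}$. ∎

### 5.3 From motifs to pairs

*Proof of Theorem 2.* Let $\mathcal N$ count the clean motifs, over all ordered pairs, with $X_D\in\epsilon B$. By (6) and Lemma 7,

$$\mathbb E\mathcal N=(\nu(B)+o(1))N\epsilon^{-\kappa}.$$

Motifs with disjoint supports occur independently. Lemma 8(b) therefore gives

$$\operatorname{Var}\mathcal N\le N^{o(1)}\epsilon^{-\kappa}\,\mathbb E\mathcal N=o\big((N\epsilon^{-\kappa})^2\big).$$

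So the claimed limit holds for motifs.

Fix small $\xi,\xi'>0$ and call a motif large if $|X_D|>\xi'\epsilon$. There are three sources of discrepancy between motifs and pairs.

- By Lemma 8(a), the expected number of large motifs that share their pair with another large motif is at most $N^{o(1)}\epsilon^{-2\kappa}$. This is $o(N\epsilon^{-\kappa})$, because $\epsilon\ge N^{-1/\kappa+\delta}$.
- By (9), the expected number of pairs whose remaining motifs have absolute sum above $\xi\epsilon$ is $O(\xi'^{\,1-\kappa}\xi^{-1}N\epsilon^{-\kappa})$.
- By Proposition 6, the expected number of pairs with $|C_{ij}-M_{ij}|>\xi\epsilon$ is $o(N\epsilon^{-\kappa})$.

For every other pair, $C_{ij}$ lies within $2\xi\epsilon$ of the value of its only large motif, or of zero if it has none. Apply the limit for motifs to intervals slightly larger and slightly smaller than $B$. Let $N\to\infty$, then $\xi'\to0$, then $\xi\to0$. ∎

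## 6. The correlation of a typical pair

We use the Poisson approximation of Arratia, Goldstein and Gordon [18, Theorem 2]. Let $(I_D)$ be finitely many indicators with means $p_D$. Suppose each $D$ has a set of neighbours $D'\sim D$, including itself, such that $I_D$ is independent of the family of all non-neighbours. Put

$$b_1=\sum_{D'\sim D}p_Dp_{D'},\qquad b_2=\sum_{D'\sim D,\ D'\ne D}\mathbb E[I_DI_{D'}].$$

Then $(I_D)$ is within total variation distance $4(b_1+b_2)$ of a family of independent Poisson variables with means $p_D$.

*Proof of Theorem 3.* Choose two independent uniformly random pairs. It suffices to show that their two triples converge jointly to independent copies of the stated limit. For each bounded continuous test function, this gives convergence of the mean of its empirical average, and convergence of the variance to zero.

**The first generations.** Let $d=\lfloor\log N/(10\log K)\rfloor$, and explore the four trees to depth $d$. Write $\mathcal F$ for this information. Let $\mathcal G$ be the event that the roots are distinct and no repeat occurs. Its probability is $1-O(N^{-4/5})$. On $\mathcal G$, every motif for either pair is deeper than $d$.

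Call such a clean motif *admissible* if none of its vertices of depth greater than $d$ has a label seen in $\mathcal F$. Condition on any clean motif deeper than $d$, and then complete the exploration $\mathcal F$. With probability $1-o(1)$, uniformly in the motif, the other two roots are new and no new input is a repeat. In that event $\mathcal G$ holds and the motif is admissible.

Fix $\xi>0$, and for now retain only motifs with $|X_D|>\xi N^{-1/\kappa}$. Their expected number is $O(1)$. On $\mathcal G$, the expected number that are not admissible is $o(1)$, so we may discard those.

**The conditional intensity.** Let $p_D$ be the probability, given $\mathcal F$, that an admissible motif $D$ is present. For one of the two pairs and an interval $B\subset\{|x|>\xi\}$, put

$$\Lambda(B)=\sum_Dp_D\,\mathbf 1\{N^{1/\kappa}X_D\in B\}.$$

Split each path at depth $d$. The continuation below a vertex $u$ is independent of $\tilde w_u$. On $\mathcal G$ we therefore have $\Lambda(B)\le\Lambda^+(B)$, where

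$$\Lambda^+(B)=\Big(\sum_xq_x^2\Big)\,\mathbb E_d\sum_{|u|=|u'|=d}\tilde\Gamma_{\tau-d}\Big(\frac{N^{-1/\kappa}B}{\tilde w_u\tilde w_{u'}}\Big). \tag{11}$$

Here $\mathbb E_d$ is expectation in the ideal trees given their first $d$ generations of rules, and terms with zero denominator are omitted. By (6) and the preceding paragraphs, $\mathbb E\Lambda^+(B)-\mathbb E[\Lambda(B);\mathcal G]=o(1)$. Hence $\Lambda^+(B)-\Lambda(B)\to0$ in probability.

By Lemma 7, a term of (11) with $y=\tilde w_u\tilde w_{u'}$, including the prefactor, is always $O(|y|^\kappa)$. It equals $(\nu(B)+o(1))|y|^\kappa$ uniformly for $|y|\ge N^{-1/(2\kappa)}$. Negative $y$ occur only when $\nu$ is symmetric. The terms with smaller $|y|$ contribute $O(K^{2d}N^{-1/2})=o(1)$.

Put $\widehat W=\mathbb E_d\sum_{|u|=d}|\tilde w_u|^\kappa$. Appendix A shows that $\widehat W\to W$ in $L^1$. Therefore

$$\Lambda(B)-WW'\nu(B)\to0\quad\text{in probability.} \tag{12}$$

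**Poisson approximation.** Given $\mathcal F$, the presence of an admissible motif depends only on the nodes it opens at depth at least $d$. The data of these nodes are independent. Declare two motifs, for either pair, to be neighbours if they have such a node in common.

Every retained motif satisfies $1\le\xi^{-\kappa}N|X_{D'}|^\kappa$. Apply Lemma 8(c) to neighbours for the same pair. Apply Lemma 8(b), averaged over the choice of roots, to neighbours for the other pair. This gives

$$\mathbb E[b_2;\mathcal G]\le N^{o(1)}(\lambda^{\kappa d}+N^{-1})\to0.$$

For $b_1$, let $\Lambda_x$ be the total intensity of the retained motifs that open node $x$ at depth at least $d$. Each motif opens $N^{o(1)}$ nodes, so $b_1$ is at most $N^{o(1)}\max_x\Lambda_x$ times the total intensity.

Suppose $x$ is light and unseen in $\mathcal F$. Requiring a specified vertex to have label $x$ costs a factor $q_x$, or $q_x^2/\sum_yq_y^2$ for the common end. Thus $\Lambda_x$ is at most $N^{-1+o(1)}$ times the sum of $\Lambda^+(|y|>\xi)$ over the two pairs.

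Suppose instead that $x$ lies at depth $d$ in $\mathcal F$. One path must then pass through the ancestor of $x$ at depth $d-\ell-1$. This leaves at most $K^{\ell+1}$ choices of $u$ in (11), each with $|\tilde w_u|\le\lambda^d$. Hence $\Lambda_x$ is at most $N^{o(1)}\lambda^{\kappa d}$ times the largest of the four variables $\widehat W$.

The total intensities and the variables $\widehat W$ are tight, so $b_1\to0$ in probability.

**Conclusion.** Conditionally on $\mathcal F$, the retained values $N^{1/\kappa}X_D$ for the two pairs are asymptotically independent Poisson processes. By (12), each has intensity $WW'\nu$ on $\{|x|>\xi\}$, with the factors belonging to its own roots.

By (9), the omitted rescaled values have expected absolute sum $O(\xi^{1-\kappa})$. The sum of all points of a Poisson process of intensity $WW'\nu$ has the law of $(WW')^{1/\kappa}Z$. Letting $\xi\to0$ therefore identifies the limit of $N^{1/\kappa}M_{ij}$. Proposition 6 gives

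$$\mathbb E\big|N^{1/\kappa}(C_{ij}-M_{ij})\big|^\kappa\to0,$$

so $N^{1/\kappa}C_{ij}$ has the same limit.

Finally, $\langle n_i\rangle-P_i=m(i)\to0$ in probability by Lemma 5. On $\mathcal G$, both $P_i$ and the ideal root value lie within $\mathrm{osc}_d$ of the same function of $\mathcal F$. The convergence is thus joint with the activation probabilities. The four ideal trees are independent, which completes the proof. ∎

The proof also locates the relevant ancestors. With probability tending to one, a random pair has no motif of depth at most $d$. On the other hand, $\lambda^{2t}>\xi N^{-1/\kappa}$ forces $t=O(\log N)$.

## 7. Summary and discussion

Under (1) and (A1)–(A3), the distribution of stationary correlations is governed by the function $\phi$. The number $\phi(1)$ controls how quickly the motif expansion converges in absolute sum, and so explains the success of the short motifs of [6]. The root $\kappa$ of $\phi(\kappa)=1$ controls both the number of weak correlations and the scale of the bulk. The local environment of a node enters the limiting covariance only through the factor $W^{1/\kappa}$. The out-degree distribution enters only through $\sigma$.

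Several restrictions remain. The in-degree is bounded, so the fat-tailed in-degree law of [6] is covered only with a fixed cut-off. Inputs are chosen independently, whereas [6] prescribes the out-degree sequence. Theorems 2 and 3 exclude lattice slopes, such as those of the zero-field Ising model with constant in-degree.

The main open case is strong coupling, where (A1) or the inequality $\phi(1)<1$ fails. For any solution of the distributional cavity equation, Bessel's inequality gives

$$\sum_\alpha a_\alpha^2\,P_\alpha(1-P_\alpha)<P(1-P).$$

Since $a_\alpha$ is independent of $P_\alpha$, averaging shows that $\phi(2)<1$ at every positive noise level. The exponent defined by (3) is therefore always below two. This suggests stable laws of index in $[1,2)$ for unbiased couplings at low temperature. We have not proved this, and the fractional moment estimate of Sec. 4 does not reach that regime.

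## Appendix A. The random scale factor

Put $W_t=\sum_{|u|=t}|w_u|^\kappa$. Independence along paths gives $\mathbb EW_t=1$. The usual martingale argument does not apply directly, because the slopes on one path depend on the subtrees containing the other paths.

Write

$$W_{t+1}-W_t=\sum_{|u|=t}|w_u|^\kappa\chi_u,\qquad \chi_u=\sum_\alpha|a_{u,\alpha}|^\kappa-1.$$

The variable $\chi_u$ is bounded and centred, and depends only on the subtree of $u$. In the second moment of this sum, the diagonal terms contribute $O(\phi(2\kappa)^t)$.

Consider $u\ne u'$ whose paths separate at a vertex of depth $h$. The common part of the paths contributes $\phi(2\kappa)^h$. Apart from $\chi_u$, the only factor that depends on the subtree of $u$ is the slope towards $u'$ at the vertex of separation.

Replacing $P_u$ by $1/2$ changes that slope by at most $2\lambda^{t-h-1}$. After the replacement, the term has mean zero. The sums over the two remaining paths each have mean one, so the total error for given $h$ is $O(\phi(2\kappa)^h\lambda^{\kappa(t-h)})$. Since $\phi(2\kappa)\le\lambda^\kappa$,

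$$\mathbb E(W_{t+1}-W_t)^2=O\big((t+1)\lambda^{\kappa t}\big).$$

Hence $W_t\to W$ in $L^2$, and $\mathbb EW=1$.

The argument for (5), applied to a single path, gives $\mathbb E\big|\sum_{|u|=d}|\tilde w_u|^\kappa-W_d\big|\to0$. By (A1), $W$ is a function of the rules, so $\mathbb E_dW\to W$ in $L^1$. Together these facts prove that $\widehat W\to W$ in $L^1$.

## Appendix B. Proof of Proposition 4

**Linear threshold model.** Suppose all slopes are bounded by $\lambda$ on the cube. Then $\Delta_{\ell+1}\le\bar k\lambda\Delta_\ell$ and $\phi(1)\le\bar k\lambda$.

Up to sign, each slope is an average of values of $G(y)=\Phi(y+J)-\Phi(y)$. This function is positive and strictly unimodal, with maximum $\tanh(\beta J/4)$. If $\vartheta=0$, only $y\in J\mathbb Z$ occurs, and there the maximum is $\frac12\tanh(\beta J/2)$. No slope vanishes, so $\phi(0)=\bar k>1$. This proves (A1) and (A2).

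We next show that the law of $P$ has no atom. Otherwise, let $\mathcal A$ be the finite set of its atoms of maximal mass. Condition on the root rule and on all children but the first, and write $P=g(P_1)$. The map $g$ is affine with $0<|g'|<1$.

Maximality forces $g^{-1}(\mathcal A)\subset\mathcal A$ almost surely, so $g$ permutes $\mathcal A$. Since $g$ is a strict contraction, $\mathcal A=\{x\}$ and $g(x)=x$ almost surely. But $x>0$, so reversing the first coupling changes $g(x)$. Both signs have positive probability, which is a contradiction.

Now take $k\ge2$ with $p_k>0$, and $J_1=J$. The numbers $G(-\vartheta-J)$, $G(-\vartheta)$ and $G(-\vartheta+J)$ are not all equal. For one sign of $J_2$, the slope $a_1$ is therefore a non-constant multi-affine function of the other inputs. By induction on the number of variables, such a function of independent atomless variables is atomless. This proves (A3).

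**Ising model.** On a tree, the signs of the couplings can be removed by reversing spins. Thus $\mathrm{osc}_\ell$ equals the root magnetisation of the ferromagnetic tree with all boundary spins up. By multi-affinity, $\Delta_{\ell+1}=\Psi(\Delta_\ell)$, where

$$\Psi(y)=\sum_kp_k\,\mathbb E\tanh(\beta JS_k^y)$$

and $S_k^y$ is a sum of $k$ independent signs of mean $y$.

The second derivative of the $k$th expectation is $\frac14k(k-1)\,\mathbb Eg(S_{k-2}^y)$, where

$$g(x)=\tanh(\beta J(x+2))-2\tanh(\beta Jx)+\tanh(\beta J(x-2)).$$

The function $g$ is odd. It is non-positive for $x\ge2$ by concavity, and at $x=1$ because $\tanh 3b\le3\tanh b$ for $b\ge0$. For $y\ge0$, each positive value of $S_{k-2}^y$ is at least as likely as its negative. Hence $\Psi$ is concave on $[0,1]$, and

$$\Delta_\ell\le\Psi'(0)^\ell=\Big(\sum_kkp_kc_k\Big)^\ell.$$

This proves (A1). The ideal values are then $P_u=1/2$ and the slopes are $\pm c_k$, which gives the remaining assertions of (b).

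**Positivity of $W$.** The limit satisfies $W=\sum_\alpha|a_\alpha|^\kappa W^{(\alpha)}$, where $W^{(\alpha)}$ belongs to the subtree of child $\alpha$. In both models no slope vanishes, so $x=\mathbb P(W=0)$ solves $x=\sum_kp_kx^k$. Since $k\ge1$ and $\bar k>1$, the only solutions in $[0,1]$ are $0$ and $1$. The second is excluded by $\mathbb EW=1$. ∎
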